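\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Existence of matching priors on noncompact spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prior is matching for a family of $1-\alpha$ credible regions if the region it produces has coverage at least $1-\alpha$ at every parameter value. Duanmu, Roy and Smith proved that continuous families have matching priors on compact parameter spaces, and asked whether compactness can be relaxed. We answer this question for locally compact spaces. In every continuous model with positive densities, the coverage that can be secured for all semicontinuous families is $(1-\alpha)(1-\kappa)$, up to an arbitrarily small loss, and no more. Here $\kappa$ is an explicit index of the model, equal to zero when the likelihood vanishes at infinity. The priors are proper and have nominal coverage on any prescribed compact set, so the compact theorem is a special case. We characterize how fast the loss can decay at infinity, and give conditions under which it disappears. In particular, ordinary credible balls for a normal mean restricted to any closed set have a matching prior, possibly improper. In monotone likelihood ratio models, equal-tailed intervals have one if and only if the likelihood vanishes at infinity.
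\end{abstract}
\maketitle

\section{Introduction}

A credible region carries a guarantee given the data, and a confidence set carries one given the parameter. A prior under which a fixed rule for forming credible regions delivers both is called a \emph{matching prior}.

Most of what is known about these priors is asymptotic, following Welch and Peers \cite{WP}; see the monograph \cite{DM}. Explicit finite-sample examples usually come from symmetry. For a scalar sufficient statistic, Lindley \cite{Lindley} showed that agreement of all posterior quantiles with confidence limits essentially forces a location model. Even a simple constraint disturbs the agreement. For a nonnegative normal mean, the highest-posterior-density intervals of the flat prior undercover, although their coverage is at least $(1-\alpha)/(1+\alpha)$ \cite{RW,MS}. Other constraints are studied in \cite{DS}.

A different approach gives up explicit formulas and asks only for existence. M\"uller and Norets \cite{MN} used a fixed-point argument to produce matching priors on finite parameter spaces. Duanmu, Roy and Smith \cite[Thm.~1]{DRS} extended this to compact metric spaces, for families whose rejection probability is jointly continuous in the data and the prior. These two papers are the closest to ours. The second leaves open the problem of finding necessary conditions, and singles out compactness as the hypothesis to examine.

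We make three contributions. First, we replace the compact theorem by one that holds on every locally compact separable metric space and needs only semicontinuity in the prior (Theorem~\ref{main}). Its coverage bound is optimal in each continuous model with positive densities. Second, we determine how small the remaining loss of coverage can be (Theorem~\ref{rate}), and show that it can be made zero for all families only on compact spaces (Theorem~\ref{compact}). Third, we prove that there is no loss under additional conditions at infinity (Theorem~\ref{exact}), and obtain matching priors for ordinary intervals and balls in two large classes of noncompact models (Theorems~\ref{mlr} and~\ref{expo}).

Several ideas in the proofs are borrowed. The use of the prior-averaged coverage identity in a fixed-point argument is from \cite{MN}. We apply the Knaster--Kuratowski--Mazurkiewicz lemma in the manner of Fan \cite{Fan}. Obtaining improper priors as limits of rescaled proper ones is familiar from complete class theory \cite{Sacks,Brown}. Our lower bounds are related to the impossibility results for bounded confidence sets in \cite{GH,Dufour}, and to the fact that a posterior mean is unbiased only in degenerate cases \cite{BB}.

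\section{Methodological questions}

Most parameter spaces in use are not compact. One can truncate the space and apply the compact theorem, but this says nothing about coverage beyond the truncation. Two questions follow: \emph{how much coverage must be given up on the whole space, and when can one avoid giving up any?}

The first answer depends only on the model. If the data move away as the parameter does, an arbitrarily small sacrifice suffices, even with nuisance parameters and a proper prior. The second answer depends on the family as well. The useful property is that a region should rarely cover a point when almost all posterior mass lies far from it. Neither answer involves symmetry or large samples.

\section{Confidence sets and credible regions}

\subsection{Models and preliminaries}

Throughout, $\alpha\in(0,1)$ and $\Theta$ is a locally compact separable metric space. We write $\theta\to\infty$ when $\theta$ leaves every compact set. If $\Theta$ is compact, limits of nonnegative functions at infinity are taken to be zero.

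The observation $Y$ takes values in a measurable space $X$. Its law $P_\theta$ has a jointly measurable density $q(\theta,x)$ with respect to a measure $\nu$, which we take without loss of generality to be a probability measure. The model is \emph{continuous} if $\theta\mapsto P_\theta$ is continuous in total variation, and \emph{positive} if $q>0$. By Scheff\'e's lemma, it is continuous whenever $q$ is continuous in $\theta$.

For a measure $\pi$ on $\Theta$, put $m_\pi(x)=\int q(\theta,x)\,\pi(\mathrm d\theta)$. A \emph{prior} is a nonzero Borel measure $\pi$, finite on compact sets, with $m_\pi<\infty$ almost everywhere. It is \emph{proper} if it is finite. Where $0<m_\pi(x)<\infty$, the posterior is the probability measure $\pi^x=q(\cdot,x)\pi/m_\pi(x)$.

\subsection{Families of credible regions and matching priors}

As in \cite{MN,DRS}, a randomized region is described by the probability $\varphi(\theta,x)$ that it omits $\theta$ when $x$ is observed.

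\begin{definition}[Families, matching priors]
A \emph{family} of $1-\alpha$ credible regions assigns to each prior $\pi$ a measurable function $\varphi(\cdot,\cdot\,;\pi):\Theta\times X\to[0,1]$, unchanged when $\pi$ is rescaled, such that
\begin{equation}\label{cred}
\int\varphi(\theta,x;\pi)\,\pi^x(\mathrm d\theta)\le\alpha
\end{equation}
for almost every $x$ at which the posterior is defined. It has \emph{exact credibility} if equality holds. Put
\[
z_\theta(\pi)=E_\theta\,\varphi(\theta,Y;\pi)-\alpha ,
\]
so that the \emph{coverage} at $\theta$ is $1-\alpha-z_\theta(\pi)$. The prior $\pi$ is \emph{matching} if $z_\theta(\pi)\le0$ for all $\theta$.
\end{definition}

Exact credibility is part of the definition in \cite{DRS}. Our existence theorems do not need it, and our counterexamples have it.

A \emph{positive statistic} is a measurable $f:X\to(0,1]$. A \emph{gauge} is a continuous $u:\Theta\to(0,1]$ such that $E_\theta f\le u(\theta)$ for some positive statistic $f$ and all $\theta$. The constant $1$ is a gauge. Any nonzero $\pi$ with $\int u\dd\pi<\infty$ is a prior, because $\int fm_\pi\dd\nu\le\int u\dd\pi$. For priors, we write $\pi_n\to_u\pi$ if $u\pi_n\to u\pi$ weakly as finite measures.

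\begin{definition}[Regular families]
A family is \emph{$u$-regular} if $z_\theta(\pi)\le\liminf_n z_\theta(\pi_n)$ for every $\theta$ whenever $\pi_n\to_u\pi$. It is \emph{regular} if it is $u$-regular for every gauge $u$.
\end{definition}

Only proper priors enter into $1$-regularity, and a $1$-regular family need only be defined for them.

\begin{lemma}\label{reg}
Let the model be continuous. Suppose that a family satisfies $\varphi(\theta,x;\pi)=\phi(\theta,x,\pi^x)$, where $\phi$ is weakly lower semicontinuous in its last argument, and that $\varphi=0$ where the posterior is undefined. Then the family is regular.
\end{lemma}

\section{Generic results: Existence without compactness}

\subsection{The attainable coverage}

For measurable $A\subseteq X$, let $s(A)=\limsup_{\theta\to\infty}P_\theta(A)$. Define
\[
\kappa_\delta=\inf\{s(A):\nu(A^c)\le\delta\},\qquad \kappa=\sup_{\delta>0}\kappa_\delta\in[0,1].
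\]
Informally, $\kappa$ is the share of the sampling distribution that stays behind when the parameter goes to infinity. It is zero for compact $\Theta$. For the contaminated location model $(1-c)N(\theta,1)+cH$ on $\R$, with $H$ fixed, it equals $c$.

\begin{theorem}[Main result]\label{main}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] Suppose that $\Theta$ is compact or the model is continuous. For every $1$-regular family and every compact $K\subseteq\Theta$, there is a proper prior whose coverage is at least $1-\alpha$ on $K$ and at least $(1-\alpha)(1-\kappa)-\eps$ on all of $\Theta$.
\item[(b)] Suppose that the model is continuous and positive. There is a regular family with exact credibility for which every prior, proper or not, has coverage below $(1-\alpha)(1-\kappa)+\eps$ at some $\theta$.
\end{enumerate}
\end{theorem}

In a continuous positive model we therefore have
\[
\inf_{\text{regular families}}\ \sup_{\pi}\ \inf_{\theta\in\Theta}\ \{1-\alpha-z_\theta(\pi)\}=(1-\alpha)(1-\kappa).
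\]
On a compact space the Wasserstein metric induces weak convergence, so the joint continuity assumed in \cite{DRS} implies $1$-regularity by dominated convergence. Thus part (a) with $K=\Theta$ contains \cite[Thm.~1]{DRS}, and shows that continuity in the data is not needed there.

\subsection{The size of the loss}

When $\kappa=0$, one may ask for a loss that also decays at infinity. The next result identifies all possible rates.

\begin{theorem}\label{rate}
Let the model be continuous and let $w:\Theta\to(0,\infty)$ be continuous. Then (i) implies (ii), and the two are equivalent if the model is positive.
\begin{enumerate}
\item[(i)] Some positive statistic $f$ satisfies $E_\theta f/w(\theta)\to0$ as $\theta\to\infty$.
\item[(ii)] For every regular family, compact $K$ and $\eps>0$, some prior $\pi$ has $z_\theta(\pi)\le0$ on $K$ and $z_\theta(\pi)\le\eps w(\theta)$ on $\Theta$.
\end{enumerate}
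\end{theorem}

Condition (i) can usually be read off the likelihood. Suppose that $q$ is continuous in $\theta$ and
\begin{equation}\label{tail}
q(\theta,x)/w(\theta)\to0\quad\text{as }\theta\to\infty,\ \text{for almost every }x.
\end{equation}
Then (i) holds with $f=1/(1+\sup_\theta q/w)$ almost everywhere, by dominated convergence. If $w=1$, Markov's inequality gives $s(\{f\ge c\})=0$ for every $c>0$, so $\kappa=0$.

\begin{example}[Normal mean]
For $Y\sim N(\theta,I)$ on $\Theta=\R^d$, condition (i) holds exactly when $\{\log w(\theta)+|\theta|^2/2\}/|\theta|\to\infty$. Sufficiency follows from \eqref{tail}. For necessity, note that for every $R>0$,
\[
e^{|\theta|^2/2}E_\theta f\ge e^{R|\theta|}\min_{|v|=1}E_0[f(Y)\one\{v\cdot Y>R\}],
\]
and the minimum is positive. In particular, every regular family can be matched to within $\eps e^{-|\theta|^2/3}$.
\end{example}

The loss cannot be removed for all families.

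\begin{theorem}\label{compact}
In a continuous positive model, every regular family with exact credibility has a matching prior, proper or not, if and only if $\Theta$ is compact.
\end{theorem}

\subsection{Matching without loss}

By Theorem~\ref{compact}, an existence theorem without loss must restrict the family at infinity. We use the following assumptions. The last two hold trivially on compact spaces.

\begin{assumption}\label{A1}
The density $q$ is positive and continuous in $\theta$.
\end{assumption}

\begin{assumption}[Localization]\label{A2}
For each $t\in\Theta$ and $\eta>0$, there are a compact $L\subseteq\Theta$ and $\delta>0$ such that every compactly supported prior $\pi$ satisfies
\[
E_t\big[\{1-\varphi(t,Y;\pi)\}\,\one\{\pi^Y(L)<\delta\}\big]\le\eta .
\]
\end{assumption}

\begin{assumption}[Separation]\label{A3}
For almost every $x$, there are a finite $F\subseteq\Theta$ and $\beta>\alpha$ with the following property. For each $R>0$, all $\theta$ outside some compact set satisfy
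\[
\max_{t\in F}P_t\{q(\theta,Y)\ge R\,q(\theta,x)\}\ge\beta .
\]
\end{assumption}

\begin{theorem}\label{exact}
Under Assumptions \ref{A1}--\ref{A3}, a regular family has a matching prior.
\end{theorem}

\section{Applications}

\subsection{Overview}

We apply these results to intervals and balls, without smoothing them. Some care is needed because the posterior may have atoms or gaps. Given a probability measure $\mu$ on $\Theta$ and a real function on $\Theta$, let $Q_p^-\le Q_p^+$ be the smallest and largest $p$-quantiles of the function under $\mu$.

\begin{definition}[Intervals and balls]\label{regions}
For continuous $g:\Theta\to\R$, the closed and open \emph{equal-tailed intervals} are
\[
C^+(\mu)=\{Q^-_{\alpha/2}\le g\le Q^+_{1-\alpha/2}\},\qquad
C^-(\mu)=\{Q^+_{\alpha/2}<g<Q^-_{1-\alpha/2}\},
\]
where the quantiles are those of $g$. If $\Theta\subseteq\R^d$ and $\mu$ has mean $M$, the closed and open \emph{credible balls} for a norm $\|\cdot\|$ are
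\[
C^+(\mu)=\{\|\theta-M\|\le Q^+_{1-\alpha}\},\qquad
C^-(\mu)=\{\|\theta-M\|<Q^-_{1-\alpha}\},
\]
where the quantiles are those of $\|\theta-M\|$.

A \emph{version} of the region for $\pi$ is a measurable $\varphi:\Theta\times X\to[0,1]$ such that, for almost every $x$, $\varphi(\cdot,x)$ is $0$ on $C^-(\pi^x)$ and $1$ off $C^+(\pi^x)$. We say $\pi$ is \emph{matching with exact credibility} if some version gives equality in \eqref{cred} and has coverage at least $1-\alpha$ everywhere.
\end{definition}

We always have $\mu(C^-)\le1-\alpha\le\mu(C^+)$. A version randomizes only at points where the function is itself one of the relevant quantiles. If any version has coverage at least $1-\alpha$, so does the nonrandomized closed region.

The closed intervals satisfy the hypothesis of Lemma~\ref{reg}, by \eqref{stable} below. Theorem~\ref{main} and \eqref{tail} therefore give the following.

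\begin{corollary}
Suppose $q$ is continuous in $\theta$ and tends to zero as $\theta\to\infty$ for almost every $x$. For every continuous $g$, compact $K$ and $\eps>0$, some proper prior gives the closed equal-tailed intervals for $g(\theta)$ coverage at least $1-\alpha$ on $K$ and at least $1-\alpha-\eps$ everywhere.
\end{corollary}

This covers, for example, every continuous parameter of interest in the Behrens--Fisher model with at least two observations in each sample.

\subsection{Application to equal-tailed intervals}

Let $\Theta\subseteq\R$ be an interval, let $X\subseteq\R$, and take $g(\theta)=\theta$. The model has \emph{monotone likelihood ratio} if $q(\theta',x)/q(\theta,x)$ is nondecreasing in $x$ whenever $\theta<\theta'$. An endpoint of $\Theta$ in $[-\infty,\infty]$ is \emph{missing} if it does not belong to $\Theta$.

\begin{theorem}\label{mlr}
Under Assumption~\ref{A1} and monotone likelihood ratio, the following are equivalent.
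\begin{enumerate}
\item[(i)] Some prior is matching with exact credibility for equal-tailed intervals.
\item[(ii)] For almost every $x$, $q(\theta,x)\to0$ at each missing endpoint.
\item[(iii)] At no missing endpoint does $P_\theta$ converge in total variation.
\end{enumerate}
If they fail, the infimum of the coverage is zero for every prior.
\end{theorem}

Matching priors thus exist for a nonnegative normal mean, a Poisson signal over a known positive background, and the noncentrality of a chi-squared variable. There is no conflict with \cite{Lindley}, since we fix one level and require an inequality for the coverage.

\subsection{Application to credible balls}

Let $\nu$ be absolutely continuous on $X=\R^d$, and let
\begin{equation}\label{expfam}
q(\theta,x)=h(x)\exp\{\theta\cdot x-\Psi(\theta)\},\qquad h>0.
\end{equation}

\begin{theorem}\label{expo}
In the model \eqref{expfam}, let $\Theta$ be closed in $\R^d$ and contained in the interior of the natural parameter space. Suppose that $\Theta$ is convex, or the coordinates of $Y$ are independent, or $Y$ is bounded. Then, for any norm, some prior is matching with exact credibility for credible balls. The same holds for equal-tailed intervals for any continuous $g$ with $g(\theta)\to+\infty$ as $\theta\to\infty$.
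\end{theorem}

After a linear change of coordinates, this applies to a normal vector with known nonsingular covariance whose mean lies in an arbitrary closed set. Order restrictions, sparsity constraints and rank constraints are included, as are intervals for the squared length of the mean.

\section{Two unsuitable families}\label{bad}

The converses in Theorems \ref{main}--\ref{compact} use two families. Let the model be continuous and positive, so that every posterior is defined almost everywhere. Fix a continuous $\ell:\Theta\to[0,\infty)$ with compact sublevel sets. Both families have exact credibility and are regular by Lemma~\ref{reg}.

\begin{example}[Rejecting distant points]\label{far}
For a probability measure $\mu$, the function $r\mapsto\int\min(1,e^{\ell-r})\dd\mu$ is continuous, decreases from $1$ to $0$, and is strictly decreasing where it is below $1$. It equals $\alpha$ at a unique $r(\mu)$. For fixed $r$ the integral is weakly continuous in $\mu$, so $r(\mu)$ is too. Given a measurable $A\subseteq X$, put
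\[
\varphi(\theta,x;\pi)=\min(1,e^{\ell(\theta)-r(\pi^x)})\quad(x\in A),\qquad
\varphi(\theta,x;\pi)=\alpha\quad(x\notin A).
\]
For any prior, the sets $A^{(j)}=\{x\in A:r(\pi^x)\le j\}$ increase to $A$ up to a null set, and
\begin{equation}\label{farbound}
z_\theta(\pi)\ge P_\theta(A^{(j)})-\alpha P_\theta(A)\qquad\text{whenever }\ell(\theta)\ge j.
\end{equation}
\end{example}

\begin{example}[A linear family]\label{lin}
Let $g:\Theta\to(0,1]$ be continuous and let $\alpha_0=\min(\alpha,1-\alpha)$. With $\hat g(x)=\int g\dd\pi^x$, put $\varphi(\theta,x;\pi)=\alpha+\alpha_0\{\hat g(x)-g(\theta)\}$. Then
\begin{equation}\label{linz}
z_\theta(\pi)=\alpha_0\{E_\theta\hat g-g(\theta)\}.
\end{equation}
If $X$ is metric and $q$ is bounded and jointly continuous, this family also meets the joint continuity hypothesis of \cite{DRS}.
\end{example}

\section{Discussion}

Compactness is exactly what is needed for every regular family to have a matching prior, but particular families often need much less. Neither condition at infinity can be dropped from Theorem~\ref{exact}. The normal location model satisfies Assumption~\ref{A3}, yet Theorem~\ref{compact} supplies a family without a matching prior. Equal-tailed intervals in the Bernoulli model on $[1/2,1)$ satisfy Assumption~\ref{A2}, yet have no matching prior by Theorem~\ref{mlr}.

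Our proofs do not give an algorithm. The priors depend on the level, and those in Theorems \ref{rate} and \ref{exact}--\ref{expo} may be improper. We do not know a multivariate counterpart of the characterization in Theorem~\ref{mlr}, and we have not treated spaces that fail to be locally compact.

\section{Guide to supplementary material}

Section~\ref{S1} proves the existence statements in Theorems \ref{main} and~\ref{rate}, together with Lemma~\ref{reg}. Section~\ref{S2} proves the converses. Section~\ref{S3} reduces matching without loss to tightness of posteriors and proves Theorem~\ref{exact}. Section~\ref{S4} proves Theorems \ref{mlr} and~\ref{expo}.

\section{Existence of priors with prescribed coverage}\label{S1}

\subsection{A bound on average undercoverage}

The following inequality says that one part of a prior can be undercovered only to the extent that its data overlap with those of the rest.

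\begin{lemma}\label{flux}
Let $\pi$ be a proper prior and $\sigma$ a measure with $0\le\sigma\le\pi$. For every measurable $A\subseteq X$,
\[
\int z_\theta(\pi)\dd\sigma\le(1-\alpha)\int P_\theta(A)\dd\sigma+\alpha\int P_\theta(A^c)\dd(\pi-\sigma).
\]
In particular, $\int z_\theta(\pi)\dd\pi\le0$.
\end{lemma}

\begin{proof}
The left side is $\int J\dd\nu$, where $J(x)=\int(\varphi-\alpha)q\dd\sigma$. Since $\varphi\le1$, we have $J\le(1-\alpha)m_\sigma$. By \eqref{cred}, almost everywhere
\[
J\le\int(\alpha-\varphi)q\dd(\pi-\sigma)\le\alpha\, m_{\pi-\sigma}.
\]
Use the first bound on $A$ and the second on $A^c$. For the last claim, take $\sigma=\pi$ and $A=\emptyset$.
\end{proof}

\subsection{An intersection argument}

Fix a gauge $u$, a $u$-regular family, a probability measure $\pi_0$ on $\Theta$, and a tolerance $b:\Theta\to[0,\infty)$. Let $\Delta$ be the set of pairs $(a,\rho)$, where $a\ge0$, $\rho$ is a Borel measure on $\Theta$, and $a+\int u\dd\rho=1$. Adjoin an isolated point $*$ to $\Theta$. The map $(a,\rho)\mapsto a\delta_*+u\rho$ identifies $\Delta$ with the probability measures on $\Theta\cup\{*\}$, and we give $\Delta$ the resulting weak topology, which is metrizable.

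Each pair determines a prior $\pi=a\pi_0+\rho$, and convergence in $\Delta$ implies convergence of these priors in the sense $\to_u$. Let $G$ be the set of pairs for which $\rho$ has finite, possibly empty, support and $z_\theta(\pi)>b(\theta)$ at every atom of $\rho$.

\begin{proposition}\label{kkm}
If $G$ has compact closure, then some pair in $\Delta$ satisfies $z_\theta(\pi)\le b(\theta)$ for all $\theta$.
\end{proposition}

\begin{proof}
The Knaster--Kuratowski--Mazurkiewicz lemma (see \cite{Fan}) concerns closed sets indexed by the vertices of a finite-dimensional simplex. It states that they have a common point if each face is covered by the sets indexed by its vertices.

For $\theta\in\Theta$, let $H_\theta\subseteq\Delta$ be the set where $z_\theta(\pi)\le b(\theta)$. It is closed by $u$-regularity. Let $H_*$ be the closure of $G$. Consider a point of $\Delta$ supported on a finite set $I\subseteq\Theta\cup\{*\}$. If it lies in no $H_\theta$ with $\theta\in I\cap\Theta$, it lies in $G$. Moreover $a>0$, since otherwise $\pi=\rho$ and $\int z_\theta(\pi)\dd\pi>0$, contrary to Lemma~\ref{flux}. Hence $*\in I$ and the point lies in $H_*$.

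The lemma now shows that the sets $H_i$, $i\in\Theta\cup\{*\}$, have the finite intersection property. One of them is compact, so they have a common point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Take $u=1$, so that all pairs give proper priors. Take $b=\lambda\one_{K^c}$ with $\lambda=(1-\alpha)\kappa+\eps$. By Proposition~\ref{kkm}, it suffices to show that $G$ has compact closure. If $\Theta$ is compact, so is $\Delta$. Assume instead that $\Theta$ is not compact and the model is continuous.

Let $(a_n,\rho_n)\in G$. Along a subsequence, $a_n$ converges, $\rho_n\to\rho$ vaguely, and $\rho_n(\Theta)\to\rho(\Theta)+e$ for some $e\ge0$. The subsequence converges in $\Delta$ if $e=0$.

Let $L\supseteq K$ be compact, and let $\chi:\Theta\to[0,1]$ be continuous, compactly supported and equal to $1$ on $L$. Put $\sigma_n=(1-\chi)\rho_n$. By the definition of $G$ and Lemma~\ref{flux},
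\[
\lambda\,\sigma_n(\Theta)\le(1-\alpha)\,\sigma_n(\Theta)\sup_{\theta\notin L}P_\theta(A)+\alpha\int P_\theta(A^c)\dd(\pi_0+\chi\rho_n).
\]
As $n\to\infty$, we have $\sigma_n(\Theta)\to e+\int(1-\chi)\dd\rho$. Since $P_\theta(A^c)$ is continuous in $\theta$, the last integral has a limit that is at most $\int_{A^c}m_{\pi_0+\rho}\dd\nu$. Letting $L$ exhaust $\Theta$ gives
\[
\lambda e\le(1-\alpha)\,e\,s(A)+\alpha\int_{A^c}m_{\pi_0+\rho}\dd\nu .
\]
Choose $A_j$ with $\nu(A_j^c)\le1/j$ and $s(A_j)\le\kappa+1/j$. The function $m_{\pi_0+\rho}$ is integrable, so $\lambda e\le(1-\alpha)\kappa e$. Thus $e=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}, (i) implies (ii)]
Take $u(\theta)=E_\theta f$, which is a gauge, and $b=\eps w\one_{K^c}$. For $(a,\rho)\in G$, Lemma~\ref{flux} with $\sigma=\rho$ and $A=\emptyset$ gives $\int b\dd\rho\le\alpha a\le\alpha$. For compact $L\supseteq K$, it follows that
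\[
\int_{L^c}u\dd\rho\le\frac{\alpha}{\eps}\sup_{\theta\notin L}\frac{u(\theta)}{w(\theta)}.
\]
By (i), the right side can be made arbitrarily small. Prokhorov's theorem shows that $G$ has compact closure, and Proposition~\ref{kkm} applies.
\end{proof}

\subsection{Convergence of posteriors}

\begin{lemma}\label{post}
Let the model be continuous and let $\pi_n\to_u\pi$. Along a subsequence, for almost every $x$, we have $q(\cdot,x)\pi_n\to q(\cdot,x)\pi$ weakly. In particular $m_{\pi_n}(x)\to m_\pi(x)$, and $\pi_n^x\to\pi^x$ weakly if $m_\pi(x)>0$.
\end{lemma}

\begin{proof}
After rescaling by a convergent sequence of constants, $u\pi_n$ and $u\pi$ are probability measures. By Skorokhod's theorem, they are the laws of random elements $\vartheta_n,\vartheta$ on $[0,1]$ with $\vartheta_n\to\vartheta$ almost surely. Let $f$ be a positive statistic with $E_\theta f\le u(\theta)$, and put
\[
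\Lambda_n(\omega,x)=f(x)\,q(\vartheta_n(\omega),x)/u(\vartheta_n(\omega)).
\]
Define $\Lambda$ likewise from $\vartheta$. For almost every $\omega$, the integral $\int|\Lambda_n-\Lambda|\dd\nu$ is at most $2$ and tends to zero. Hence $\Lambda_n\to\Lambda$ in $L^1([0,1]\times X)$. Along a subsequence, $\Lambda_n(\cdot,x)\to\Lambda(\cdot,x)$ in $L^1[0,1]$ for almost every $x$. For such $x$ and every bounded continuous $k$,
\[
f(x)\int k\,q(\cdot,x)\dd\pi_n=\int k(\vartheta_n)\Lambda_n\dd\omega\to\int k(\vartheta)\Lambda\dd\omega=f(x)\int k\,q(\cdot,x)\dd\pi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{reg}]
Pass to a subsequence attaining $\liminf z_\theta(\pi_n)$, and then to one as in Lemma~\ref{post}. For almost every $x$ we have $\varphi(\theta,x;\pi)\le\liminf\varphi(\theta,x;\pi_n)$. Apply Fatou's lemma.
\end{proof}

\section{Necessary conditions}\label{S2}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
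If $\Theta$ is compact, take $\varphi=\alpha$. Otherwise choose $\delta$ with $\kappa_{2\delta}\ge\kappa-\eps/2$, and $A$ with $\nu(A^c)\le\delta$ and $s(A)\le\kappa+\eps/2$. Use the family in Example~\ref{far}. Given a prior, the complement of $A^{(j)}$ has measure at most $2\delta$ for large $j$. By \eqref{farbound},
\[
\limsup_{\theta\to\infty}z_\theta(\pi)\ge\kappa-\eps/2-\alpha(\kappa+\eps/2)>(1-\alpha)\kappa-\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}, (ii) implies (i)]
We may assume $\Theta$ is not compact. Write $s_w(A)=\limsup_{\theta\to\infty}P_\theta(A)/w(\theta)$, and fix $\delta>0$.

Apply (ii), with $\eps=1$, to Example~\ref{lin} with $g=\min(1,w)$. By \eqref{linz}, we get $E_\theta\hat g\le(1+1/\alpha_0)w(\theta)$. Since $\hat g>0$ almost everywhere, for small $c>0$ the set $A_0=\{\hat g\ge c\}$ has $\nu(A_0^c)<\delta$ and $s_w(A_0)<\infty$.

Given $A_k$ with $\nu(A_k^c)<\delta$, apply (ii), with $\eps=2^{-k}$, to Example~\ref{far} with $A=A_k$. By \eqref{farbound}, there is $A_{k+1}\subseteq A_k$ with $\nu(A_{k+1}^c)<\delta$ and
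\[
s_w(A_{k+1})\le\alpha\,s_w(A_k)+2^{-k}.
\]
Thus $s_w(A_k)\to0$, and $B=\bigcap_kA_k$ has $\nu(B^c)\le\delta$ and $s_w(B)=0$.

Let $B_i$ be such a set for $\delta=1/i$, and let $c_i=\sup_\theta P_\theta(B_i)/w(\theta)<\infty$. The function $f=\sum_{i\ge1}2^{-i}(1+c_i)^{-1}\one_{B_i}$ is positive off a null set, on which we reset it to $1$. Dominated convergence for the series gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compact}]
Sufficiency is Theorem~\ref{main}(a). Suppose $\Theta$ is not compact, and put
\[
g(\theta)=e^{-\ell(\theta)}\inf\{P_\theta(B):\nu(B)\ge1/2\}.
\]
This function is continuous because the model is, and positive because $\nu\ll P_\theta$. It tends to zero at infinity. It is also integrable under every prior $\pi$. Indeed, $B=\{m_\pi\le c\}$ has measure at least $1/2$ for large $c$, and then $\int g\dd\pi\le\int_Bm_\pi\dd\nu\le c$.

Suppose $\pi$ is matching for Example~\ref{lin} with this $g$, so that $E_\theta\hat g\le g(\theta)$ for all $\theta$. Let $\Pi$ be the measure with density $q$ with respect to $\pi\otimes\nu$. Since $\int\hat g\dd\Pi=\int g\dd\pi<\infty$, we have $E_\theta\hat g=g(\theta)$ for $\pi$-almost every $\theta$. We now argue as in \cite{BB}. Integrating $g\hat g$ in the two possible orders gives
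\[
\int g^2\dd\Pi=\int g\hat g\dd\Pi=\int\hat g^2\dd\Pi<\infty,
\]
so $\int(g-\hat g)^2\dd\Pi=0$. As $q>0$, we have $g(\theta)=\hat g(x)$ for $\pi\otimes\nu$-almost every pair. Hence $\hat g$ equals a constant $c'>0$ almost everywhere. But then $g\ge c'$ on $\Theta$, a contradiction.
\end{proof}

\section{Matching priors as limits}\label{S3}

\subsection{From tight posteriors to matching priors}

Assumption~\ref{A1} is in force from now on. Fix a countable dense set $T\subseteq\Theta$. Call a sequence of compactly supported priors \emph{exhausting} if, for each $t\in T$, we have $z_t(\pi_n)\le0$ for all large $n$. Call the family \emph{tight} if, for every exhausting sequence, the posteriors $(\pi_n^x)_n$ are tight for almost every $x$.

\begin{proposition}\label{limit}
For a tight family, every exhausting sequence has a subsequence that, after rescaling, satisfies $\pi_n\to_u\pi$ for some gauge $u$ and prior $\pi$. A tight regular family has a matching prior.
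\end{proposition}

\begin{proof}
Let $X_0$ be a set of full measure on which the posteriors are tight. Fix $x_0\in X_0$ and rescale so that $m_{\pi_n}(x_0)=1$. Pass to a subsequence with $\pi_n^{x_0}\to\mu$ weakly, and put $\pi=\mu/q(\cdot,x_0)$. Then $q(\cdot,x)\pi_n\to q(\cdot,x)\pi$ vaguely for every $x$.

For $x\in X_0$, choose a compact $L$ with $\pi_n^x(L)\ge1/2$ for all $n$. Then
\[
m_{\pi_n}(x)\le2\max_{\theta\in L}q(\theta,x)/q(\theta,x_0).
\]
The measures $q(\cdot,x)\pi_n$ are therefore bounded and tight, and their convergence is weak. Put $f=1/(1+\sup_nm_{\pi_n})$ on $X_0$, $f=1$ elsewhere, and $u(\theta)=E_\theta f$. For bounded continuous $k$, dominated convergence gives
\[
\int ku\dd\pi_n=\int f(x)\int k\,q(\cdot,x)\dd\pi_n\,\nu(\mathrm dx)\to\int ku\dd\pi .
\]
This proves the first claim.

For the second, let compact sets $K_n$ increase to $\Theta$. Theorem~\ref{main}(a), applied to the submodel $K_n$, gives a prior $\pi_n$ on $K_n$ with $z_\theta(\pi_n)\le0$ on $K_n$. This sequence is exhausting, and its limit is matching by regularity.
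\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
We show that the family is tight. Let $(\pi_n)$ be exhausting, and let $x,F,\beta$ be as in Assumption~\ref{A3}. By continuity of the model, we may move the points of $F$ into $T$ at the cost of a smaller $\beta>\alpha$. Put $\eta=(\beta-\alpha)/3$, and take $L,\delta$ from Assumption~\ref{A2} that serve for all $t\in F$. For large $n$ the coverage at each such $t$ is at least $1-\alpha$, so
\[
P_t\{\pi_n^Y(L)\ge\delta\}\ge1-\alpha-\eta .
\]
Let $k(y)=\max_{\theta\in L}q(\theta,y)/q(\theta,x)$, and choose $c$ with $P_t(k>c)\le\eta$ for $t\in F$. The set $D_n=\{y:\pi_n^y(L)\ge\delta,\ k(y)\le c\}$ has $P_t(D_n)\ge1-\alpha-2\eta$, and
\[
m_{\pi_n}(y)\le\delta^{-1}\int_Lq(\theta,y)\dd\pi_n\le(c/\delta)\,m_{\pi_n}(x)\qquad(y\in D_n).
\]
Given $R$, let $K_R$ be the compact set in Assumption~\ref{A3}. For $\theta\notin K_R$, some $t\in F$ gives probability at least $\beta-\alpha-2\eta=\eta$ to $D_n\cap\{q(\theta,\cdot)\ge Rq(\theta,x)\}$. Hence
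\[
\eta R\,q(\theta,x)\le\sum_{t\in F}\int_{D_n}q(\theta,y)\,P_t(\mathrm dy).
\]
Integrate over $K_R^c$ against $\pi_n$ and divide by $m_{\pi_n}(x)$. This gives $\pi_n^x(K_R^c)\le|F|c/(\delta\eta R)$. Since $R$ is arbitrary, the posteriors are tight, and Proposition~\ref{limit} applies.
\end{proof}

\subsection{Exact credibility for intervals and balls}

Under weak convergence of laws on $\R$, the quantile $Q_p^-$ is lower semicontinuous and $Q_p^+$ is upper semicontinuous. Suppose that $\mu_n\to\mu$ weakly and, in the case of balls, that the means converge to the mean of $\mu$. It follows that, whenever $\theta_n\to\theta$,
\begin{equation}\label{stable}
\begin{aligned}
\theta\notin C^+(\mu)&\ \Longrightarrow\ \theta_n\notin C^+(\mu_n)\text{ for large }n,\\
\theta\in C^-(\mu)&\ \Longrightarrow\ \theta_n\in C^-(\mu_n)\text{ for large }n.
\end{aligned}
\end{equation}
Call the regions \emph{stable} if every sequence $\pi_n\to_u\pi$ has a subsequence along which, for almost every $x$, \eqref{stable} holds with $\mu_n=\pi_n^x$ and $\mu=\pi^x$. Intervals are stable by Lemma~\ref{post}. For stable regions, the closed family is regular by Fatou's lemma.

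\begin{proposition}\label{rand}
If the regions in Definition~\ref{regions} are stable and the closed family is tight, then some prior is matching with exact credibility.
\end{proposition}

\begin{proof}
\emph{Finite sets.} We use the Gale--Nikaido--Debreu lemma \cite[\S5.6]{Debreu}. It concerns a correspondence $Z$ from the unit simplex of $\R^k$ into a bounded subset of $\R^k$, with closed graph and nonempty convex values. If $p\cdot z\le0$ whenever $z\in Z(p)$, then some $Z(p)$ contains a vector with no positive coordinate.

Let $S\subseteq\Theta$ be finite. For a probability measure $\pi$ on $S$, let $Z(\pi)$ consist of the vectors $(E_\theta\varphi(\theta,Y)-\alpha)_{\theta\in S}$, where $\varphi$ ranges over versions with exact credibility. This set is convex and orthogonal to $\pi$. It is nonempty, since for each $x$ a suitable constant on $C^+\setminus C^-$ gives exact credibility.

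To see that the graph is closed, let $\pi_n\to\pi$, with such versions $\varphi_n$. Along a subsequence, $\varphi_n(\theta,\cdot)$ has a weak limit $\varphi(\theta,\cdot)$ in $L^2(\nu)$ for each $\theta\in S$. The functions are uniformly bounded, so their integrals against any element of $L^1(\nu)$ converge. Thus the vectors converge to that of $\varphi$, and the identity $\sum_\theta\pi_n\{\theta\}(\varphi_n-\alpha)q=0$ passes to the limit. By \eqref{stable}, $\varphi$ agrees almost everywhere on $S\times X$ with a version for $\pi$.

Take finite sets $S_n$ increasing to $T$. The lemma gives priors $\pi_n$ on $S_n$ and versions $\varphi_n$ with exact credibility and coverage at least $1-\alpha$ on $S_n$.

\emph{The limit prior.} This sequence is exhausting for the closed family. By Proposition~\ref{limit}, we may assume $\pi_n\to_u\pi$. By regularity, $C^+=C^+(\pi^Y)$ has coverage at least $1-\alpha$ on $T$. If $t_k\in T$ and $t_k\to\theta$, closedness of $C^+$ and continuity of the model give
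\[
P_\theta(\theta\notin C^+)\le\liminf_kP_\theta(t_k\notin C^+)=\liminf_kP_{t_k}(t_k\notin C^+)\le\alpha .
\]

\emph{The limit version.} Use $\vartheta_n,\vartheta,\Lambda_n,\Lambda$ from the proof of Lemma~\ref{post}. Along a subsequence, the functions $\psi_n(\omega,x)=\varphi_n(\vartheta_n(\omega),x)$ have a weak limit $\psi$ in $L^2([0,1]\times X)$. Let $\varphi(\vartheta,x)$ be the conditional expectation of $\psi$ given $(\vartheta,x)$. By stability, $\varphi$ is $0$ on $C^-$ and $1$ off $C^+$, up to a $\pi\otimes\nu$-null set. For measurable $A\subseteq X$ and $B\subseteq\Theta$,
\[
\iint\one_A(x)(\psi_n-\alpha)\Lambda_n\dd\omega\dd\nu=0,\qquad
\iint\one_B(\vartheta)(\psi_n-\alpha)q(\vartheta_n,x)\dd\omega\dd\nu\le0 .
\]
Both relations pass to the limit, because $\Lambda_n\to\Lambda$ and $q(\vartheta_n,x)\to q(\vartheta,x)$ in $L^1$. In the limit we may replace $\psi$ by $\varphi(\vartheta,x)$, as the other factors are functions of $(\vartheta,x)$. Hence $\varphi$ has exact credibility, and has coverage at least $1-\alpha$ at $\pi$-almost every $\theta$.

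Finally, reset $\varphi$ to $\one\{\theta\notin C^+(\pi^x)\}$ on the exceptional $\pi\otimes\nu$-null set, and then at the $\pi$-null set of $\theta$ where coverage fails. The credibility is unchanged for almost every $x$. By the previous step, the coverage is now at least $1-\alpha$ everywhere.
\end{proof}

\section{Applications: proofs}\label{S4}

\subsection{Monotone likelihood ratio}

\begin{proof}[Proof of Theorem~\ref{mlr}]
We treat a missing upper endpoint $b$; a lower one is handled by reflection. For $x_0\in X$, put $k_\theta(x)=q(\theta,x)/q(\theta,x_0)$. This is nondecreasing in $\theta$ for $x\ge x_0$ and nonincreasing for $x<x_0$.

\emph{(ii) implies (i).} By Proposition~\ref{rand}, it suffices to show that the closed family is tight. Let $(\pi_n)$ be exhausting, let $x_0$ satisfy (ii), and put $\mu_n=\pi_n^{x_0}$. Suppose these measures are not tight. Then a subsequence converges, on the closure of $\Theta$ in $[-\infty,\infty]$, to some $\mu$ that charges a missing endpoint, say $\mu\{b\}=e>0$.

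Take $t<\theta$ in $T$, and put $r=q(\theta,x_0)/q(t,x_0)$. The posterior at $x$ is $\mu_n$ reweighted by $\theta'\mapsto k_{\theta'}(x)$. For $x\ge x_0$ and large $n$, monotonicity therefore gives
\[
\pi_n^x(-\infty,\theta]\le\frac{k_t(x)/k_\theta(x)+\mu_n[t,\theta]}{\mu_n(\theta,b]} .
\]
Direct integration gives $E_\theta(k_t/k_\theta)=r$. Also $P_\theta(Y<x_0)\le r$, since $q(\theta,x)\le r\,q(t,x)$ for $x<x_0$. The closed interval contains $\theta$ only if $\pi_n^x(-\infty,\theta]\ge\alpha/2$, and its coverage at $\theta$ is eventually at least $1-\alpha$. By Markov's inequality and the portmanteau theorem,
\[
1-\alpha\le r+\frac{2}{\alpha e}\big(r+\mu[t,b)\big).
\]
Let $\theta\to b$, so that $r\to0$, and then let $t\to b$. The right side tends to zero, a contradiction.

\emph{(iii) implies (ii).} Suppose (ii) fails at $b$. Almost every $x_0$ has $\nu[x_0,\infty)>0$, so we can choose such an $x_0$ with $\limsup_{\theta\to b}q(\theta,x_0)>0$. Let $k_b$ be the pointwise limit of $k_\theta$. It is positive on $[x_0,\infty)$. It is integrable by Fatou's lemma, since $\int k_\theta\dd\nu=1/q(\theta,x_0)$. For fixed $t$ and $\theta\ge t$ we have $k_\theta\le k_t+k_b$, so $k_\theta\to k_b$ in $L^1(\nu)$. After normalizing, $P_\theta$ converges in total variation, and (iii) fails.

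\emph{(i) implies (iii).} Suppose $P_\theta\to P_b$ in total variation, so that $P_b\ll\nu$. For any prior, the upper limit $U(x)$ of the closed interval is less than $b$ almost everywhere. The coverage at $\theta$ is at most $P_\theta(U\ge\theta)=P_b(U\ge\theta)+o(1)$, which tends to zero. This also proves the last assertion.
\end{proof}

\subsection{Exponential families}

\begin{proof}[Proof of Theorem~\ref{expo}]
Assumption~\ref{A1} holds. We verify Assumptions \ref{A2} and~\ref{A3} for the closed family, which is then tight by the proof of Theorem~\ref{exact}. We also verify stability, so that Proposition~\ref{rand} applies. Let $D$ be the interior of the closed convex hull of the support of $\nu$. By absolute continuity, $\nu(D)=1$. Write $|\cdot|$ for the Euclidean norm.

\emph{Separation.} We may assume $\Theta$ is unbounded. Fix $x\in D$. Let $W$ be the compact set of limits $v$ of $\theta_k/|\theta_k|$, where $\theta_k\in\Theta$ and $|\theta_k|\to\infty$. We claim that
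\begin{equation}\label{direction}
\sup_{t\in\Theta}P_t\{v\cdot(Y-x)>0\}=1\qquad(v\in W).
\end{equation}
Since $x\in D$, the set $\{y:v\cdot(y-x)>\gamma_0\}$ has positive measure for some $\gamma_0>0$. There are three cases.
\begin{itemize}
\item If $\Theta$ is convex, it contains a ray $t_0+\lambda v$, $\lambda\ge0$. Along it, $v\cdot(Y-x)\le0$ has probability $O(e^{-\lambda\gamma_0})$.
\item If $Y$ is bounded, the same event has $P_{\theta_k}$-probability $O(e^{-|\theta_k|(\gamma_0-o(1))})$.
\item If the coordinates are independent, each follows a one-parameter exponential family. When $v_i\ne0$ we have $v_i\theta_{k,i}\to+\infty$. The first case, in dimension one, gives $P_{\theta_k}\{v_i(Y_i-x_i)>0\}\to1$.
\end{itemize}
This proves \eqref{direction}. For each $v\in W$, we can thus choose $t\in\Theta$ and $\gamma>0$ such that
\[
P_t\{v\cdot(Y-x)\ge2\gamma,\ |Y-x|\le1/\gamma,\ h(Y)\ge\gamma\}>\alpha .
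\]
On this event, if $\theta/|\theta|$ is within $\gamma^2$ of $v$, then $q(\theta,Y)/q(\theta,x)\ge\gamma e^{\gamma|\theta|}/h(x)$. Finitely many of these open neighbourhoods cover $W$, and hence cover the directions of all sufficiently large $\theta\in\Theta$. Assumption~\ref{A3} follows.

\emph{Intervals.} If the closed interval contains $t$, the compact set $L=\{g\le g(t)\}$ has posterior mass at least $\alpha/2$. So Assumption~\ref{A2} holds, and intervals are always stable. The rest of the proof concerns balls.

\emph{Stability.} Let $\pi_n\to_u\pi$. Take a subsequence and a set $X_0$ of full measure on which the conclusion of Lemma~\ref{post} holds and all marginals are finite. The closure of $X_0$ contains the support of $\nu$. Hence, for $x\in D\cap X_0$, some ball of radius $\gamma>0$ about $x$ lies in the convex hull of finitely many $x_i\in X_0$. Then $e^{\theta\cdot x+\gamma|\theta|}\le\sum_ie^{\theta\cdot x_i}$, so
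\[
\int e^{\gamma|\theta|}\dd\pi_n^x\le\sum_i\frac{h(x)\,m_{\pi_n}(x_i)}{h(x_i)\,m_{\pi_n}(x)} .
\]
The right side is bounded in $n$, so the posterior means converge and \eqref{stable} holds. The same inequality shows that every prior has a posterior mean almost everywhere.

\emph{Localization.} Let $\pi$ have compact support, and let $M(x)$ and $V(x)$ be the posterior mean and covariance matrix. They are smooth on $\R^d$, and $\partial M_i/\partial x_i=V_{ii}\ge0$. By Chebyshev's inequality and equivalence of norms, there is $c\ge1$, independent of $\pi$ and $x$, such that
\begin{equation}\label{cheb}
t\in C^+(\pi^x)\ \Longrightarrow\ |t-M(x)|\le c\,\{\tr V(x)\}^{1/2}.
\end{equation}
For $R>0$, let $N_R=\{x:4c^2\tr V\ge R^2+|M|^2\}$. Then
\[
\one_{N_R}\le4c^2\sum_{i=1}^d\frac{\partial M_i/\partial x_i}{R^2+M_i^2}.
\]
Along any line in the $i$th coordinate direction, the $i$th summand has integral at most $\int_\R(R^2+y^2)^{-1}\dd y\le4/R$. The part of $N_R$ in a cube of side $l$ therefore has Lebesgue measure at most $16c^2d\,l^{d-1}/R$, whatever the prior.

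Fix $t\in\Theta$ and $\eta>0$. Since $P_t$ is absolutely continuous, there is $R\ge|t|$, independent of $\pi$, with $P_t(N_R)\le\eta$. Suppose that $x\notin N_R$ and the ball contains $t$. Then $c(\tr V)^{1/2}\le(R+|M|)/2$, and \eqref{cheb} gives $|M|\le3R$. It follows that $\tr V\le4R^2$, so $\int|\theta|^2\dd\pi^x\le13R^2$. By Markov's inequality, the compact set $L=\{\theta\in\Theta:|\theta|\le6R\}$ has posterior mass greater than $1/2$. Assumption~\ref{A2} holds with this $L$ and $\delta=1/2$.
\end{proof}

\end{document}
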